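# COLLAPSE AND IDENTIFIABILITY IN $\ell_p$ SPARSE UNMIXING WITH SUM-TO-ONE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the true endmembers solve the $\ell_p$ $(0<p<1)$ sparse unmixing model with sum-to-one constraints. We show that no global minimizer has both a mixed pixel and an endmember that is darkest in every band, whatever exponents and weights are assigned to the pixels. We then penalize the $\ell_p$ quasi-norms of the abundance maps instead of their $p$th powers. For nondegenerate noiseless scenes, a linear program yields a recovery criterion for this model. The criterion holds for every $p$ if every material has a pure pixel, and no other power of the quasi-norm recovers all such scenes. It also holds without pure pixels. Suppose that the pixels are independent draws from a law with densities on the faces of the simplex, and that each of the $K$ materials occurs without any given other one with probability at least $2\beta$. Then, for small $p$, $O((K/\beta)\log(K/\beta))$ pixels suffice with high probability. This includes scenes for which the minimum-volume simplex is wrong. In the same setting, with small noise and a suitable penalty parameter, the error of global minimizers is linear in the root-mean-square noise, uniformly in the number of pixels.

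**Key words.** Non-Lipschitz, sparse nonnegative matrix factorization, hyperspectral unmixing, identifiability, active set

**AMS subject classifications.** 15A23, 90C26, 90C46

## 1. Introduction.

Blind hyperspectral unmixing factors an image $V\in R^{L\times N}$, with $L$ bands and $N$ pixels, as $V\approx WH$. The $K\ge2$ columns $w_k$ of $W$ are the spectra of the materials, called endmembers. The column $h_j$ of $H$ lists their proportions in pixel $j$, and the row $H_k$ is the abundance map of material $k$. Let $\Delta=\{H\in R^{K\times N}:H\ge0,\ \mathbf 1^TH=\mathbf 1^T\}$. A widely used model is

$$\min\ \tfrac12\|V-WH\|^2+\tau\sum_{k=1}^K\|H_k\|_p^p\quad\text{s.t.}\quad W\ge0,\ H\in\Delta,\tag{1.1}$$

where $0<p<1$ and $\tau>0$. Qian et al. [12] proposed it with $p=\frac12$ and enforced the equalities by a penalty. Later variants give each pixel its own exponent [19] or weight [17].

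Zhang and Chen [18] developed a smoothing active set method that keeps the equalities exactly. In their experiments this worked best on one image and poorly on another. They attributed the poor result to the model and suggested trying pixel-dependent exponents. This raises a question that precedes any algorithm: *is the true factorization a solution of (1.1), even without noise?*

Identifiability has been studied for other approaches. Pure pixels allow recovery in polynomial time [2]. The minimum-volume enclosing simplex is correct when the abundances are sufficiently scattered [6, 11]; see [16] for a recent volume criterion. Ge and Zou [7] introduced the weaker property of subset-separability, and gave an algorithm for data that properly fill suitable faces. Abdolali and Gillis [1] proved identifiability when the true facets carry more points than all other facets of the data hull. We know of no corresponding result for (1.1).

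In section 2 we show that (1.1), with or without pixel-dependent parameters, fails whenever the scene has a mixed pixel and an endmember that is darkest in every band, such as shade. In section 3 we remove the $p$th power and consider

$$\min\ \tfrac12\|V-WH\|^2+\tau R(H)\quad\text{s.t.}\quad W\ge0,\ H\in\Delta,\qquad R(H):=\sum_{k=1}^K\|H_k\|_p.\tag{1.2}$$

For nondegenerate noiseless scenes, Theorem 3.2 gives a sufficient condition for recovery that is also necessary, apart from ties, when the scene is bright enough. Subset-separability is necessary for recovery by this model. Theorem 3.5 shows that, under a general position condition, it is also sufficient for small $p$. No purity, scattering or comparison of facet counts is required. Theorem 3.8 covers every $p$ for large images with exchangeable abundances and fewer than $K/2$ materials per pixel.

Section 4 treats small noise. Under the assumptions of Theorem 3.5 we bound the error independently of $N$. For any fixed scene satisfying the recovery condition, we show that a suitable $\tau$ recovers the zero pattern of the abundances exactly.

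Several ingredients have precedents. Without normalization, sparse factorization degenerates by scaling [9]; section 2 gives an affine degeneration that survives the sum-to-one constraints. In clustering, the collapse of entropy minimization is prevented by using mutual information [4]. Our $R$ is a decreasing function of Sibson's information of order $p$ [14] between pixel and material, and the first part of Corollary 3.3 is its data processing inequality. Looking for sparse vectors in a row space is familiar from dictionary learning [15]. The last step of Theorem 4.3 follows the lower bound argument of [5].

We use the following notation. The unit vectors are $e_k$, and $\mathbf 1$ is a vector of ones. Norms over pixels are averaged: $\|x\|_p=(N^{-1}\sum_j|x_j|^p)^{1/p}$ for $x\in R^N$, likewise $\|x\|_2$, and $\|M\|=N^{-1/2}\|M\|_F$ for a matrix with $N$ columns. This convention only rescales the objectives and $\tau$. A pixel is *pure* if $h_j$ is a unit vector and *mixed* otherwise. To *relabel* is to permute the columns of $W$ and the rows of $H$ in the same way.

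## 2. Collapse of pixelwise penalties.

In this section we consider

$$\min\ F(W,H):=\tfrac12\|V-WH\|^2+\sum_{j=1}^N\varphi_j(h_j)\quad\text{s.t.}\quad W\ge0,\ H\in\Delta.\tag{2.1}$$

**Assumption 2.1.** Each $\varphi_j$ is continuous and nonnegative on the unit simplex, and vanishes exactly at its vertices.

Up to an additive constant, the choice $\varphi_j(z)=\tau_j(\sum_kz_k^{p_j}-1)$, with $\tau_j>0$ and $p_j\in(0,1)$, covers (1.1) and its pixel-dependent versions. The parameters may even be chosen with knowledge of the truth. We call $w_i$ *darkest* if $w_i\le w_k$ componentwise for all $k$.

**THEOREM 2.2.** *Let Assumption 2.1 hold and let $(W^*,H^*)$ be feasible.*

*(i) If $W^*$ has a darkest endmember and $H^*$ has a mixed pixel, then $(W^*,H^*)$ is not a global minimizer of (2.1) for any $V$.*

*(ii) If $W^*$ has a darkest endmember and $V=W^*H^*$ has more than $K$ distinct columns, then (2.1) has no global minimizer. Along every minimizing sequence, $\|W\|_F\to\infty$ and $H$ approaches the set of 0–1 matrices.*

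*(iii) For arbitrary $W^*$ and $V=(W^*+\xi\mathbf 1\mathbf 1^T)H^*$, the infimum in (2.1) tends to zero as $\xi\to\infty$. Thus the abundances of global minimizers, if any exist, approach the set of 0–1 matrices.*

*Proof.* For $\epsilon\in(0,1)$, define

$$H^\epsilon=\epsilon H^*+(1-\epsilon)e_1\mathbf 1^T,\qquad W^\epsilon=w_1^*\mathbf 1^T+\epsilon^{-1}(W^*-w_1^*\mathbf 1^T).$$

Then $H^\epsilon\in\Delta$, and $W^\epsilon H^\epsilon=W^*H^*$ because $(W^*-w_1^*\mathbf 1^T)e_1=0$. The penalty of $H^\epsilon$ tends to zero as $\epsilon\downarrow0$. If $w_1^*$ is darkest, then $W^\epsilon\ge0$. This proves (i).

In (ii) the same construction gives $\inf F=0$. Hence the penalty tends to zero along every minimizing sequence. A minimizer, or a bounded subsequence of a minimizing sequence, would give a pair with $F=0$. Every column of $V$ would then be a column of $W$, which is impossible.

In (iii), for each fixed $\epsilon$ the pair $(W^\epsilon+\xi\mathbf 1\mathbf 1^T,H^\epsilon)$ fits $V$ exactly and is feasible for large $\xi$. ∎

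The penalty $R$ ranks the collapsed matrix in the opposite way. Indeed,

$$R(H)\le\sum_k\|H_k\|_1=1\quad\text{for all }H\in\Delta,\tag{2.2}$$

with equality at $H=e_1\mathbf 1^T$.

## 3. Identifiability of the corrected model.

**Assumption 3.1.** The columns of $W^*\ge0$ are affinely independent, $H^*\in\Delta$ has rank $K$, and $V^*=W^*H^*$.

We keep this assumption in the rest of the paper. For random $H^*$, the rank condition will be part of the conclusion. The noiseless version of (1.2) is

$$\min\ R(H)\quad\text{s.t.}\quad WH=V^*,\ W\ge0,\ H\in\Delta.\tag{3.1}$$

### 3.1. A linear program and a recovery criterion.

Define

$$\mathcal C=\{a\in R^K:a^TH^*\ge0\},\qquad \Pi=\{A\in R^{K\times K}:AH^*\in\Delta\}.$$

The cone $\mathcal C$ is pointed and polyhedral, and it contains $R^K_+$. A matrix belongs to $\Pi$ if and only if its rows lie in $\mathcal C$ and sum to $\mathbf 1^T$.

Append a row of ones to $V^*$. The resulting matrix has rank $K$, and its rows lie in the row space of every $H$ feasible for (3.1). Hence the feasible pairs are exactly

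$$(W^*A^{-1},AH^*),\qquad A\in\Pi\text{ invertible},\quad W^*A^{-1}\ge0.$$

For a fixed invertible $A\in\Pi$ we have $\mathbf 1^TA^{-1}=\mathbf 1^T$. The last constraint therefore holds after $W^*$ is replaced by $W^*+\xi\mathbf 1\mathbf 1^T$ with $\xi$ large. We call this *brightening* the scene.

For $a\in R^K$, let

$$\rho(a)=\|a^TH^*\|_p,\qquad y_k=\rho(e_k)\in(0,1],\qquad \psi(a)=\rho(a)-a^Ty.$$

The reverse Minkowski inequality [8] states that $\|x+x'\|_p\ge\|x\|_p+\|x'\|_p$ for $x,x'\ge0$, with equality only if $x$ and $x'$ are linearly dependent. Thus $\rho$ and $\psi$ are positively homogeneous and superadditive on $\mathcal C$, strictly so for independent arguments. Also $\psi(e_k)=0$. If $A\in\Pi$ has rows $A_i$, then

$$R(AH^*)-R(H^*)=\sum_i\psi(A_i).\tag{3.2}$$

Let $a^1,\dots,a^m$ generate the distinct extreme rays of $\mathcal C$. We consider the linear program

$$\min\ \sum_l\lambda_l\rho(a^l)\quad\text{s.t.}\quad\sum_l\lambda_la^l=\mathbf 1,\ \lambda\ge0,\tag{3.3}$$

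and the criterion

$$\psi(a^l)>0\quad\text{whenever }a^l\text{ is not a multiple of a unit vector}.\tag{3.4}$$

**THEOREM 3.2.** *(i) The optimal value of (3.3) is $\min_{A\in\Pi}R(AH^*)$.*

*(ii) The minimizers over $\Pi$ are exactly the permutation matrices if and only if (3.4) holds. In that case $(W^*,H^*)$ is the unique solution of (3.1) up to relabeling, and every $e_k$ generates an extreme ray of $\mathcal C$. Moreover, (3.3) has a unique solution, whose nonzero terms $\lambda_la^l$ are $e_1,\dots,e_K$.*

*(iii) If $\psi(a)<0$ for some $a\in\mathcal C$, then after sufficient brightening the true pair does not solve (3.1).*

*Proof.* Decomposing the rows of $A\in\Pi$ into extreme rays gives a feasible point of (3.3). By superadditivity its cost is at most $R(AH^*)$. Conversely, a basic optimal solution of (3.3) has at most $K$ nonzero terms. These terms, padded with zeros, are the rows of a matrix in $\Pi$. This proves (i).

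Assume (3.4). Superadditivity gives $\psi\ge0$ on $\mathcal C$. If $a\in\mathcal C$ and $\psi(a)=0$, then $a$ is a nonnegative combination of unit vectors. By strict superadditivity it is a multiple of a single one. So (3.2) is nonnegative, and it vanishes only if each row of $A$ has at most one nonzero entry. Since the $K$ column sums equal one, such an $A$ is a permutation matrix.

If $e_k$ did not generate an extreme ray, it would be a sum of two independent elements of $\mathcal C$, which would give $\psi(e_k)>0$. The assertion about (3.3) follows because its cost equals $R(H^*)+\sum_l\lambda_l\psi(a^l)$.

Now let $a\in\mathcal C$ satisfy $\psi(a)\le0$ and not be a multiple of a unit vector. Since $a^TH^*$ is nonnegative and nonzero, $a$ has a positive entry. Scale it so that $a_i=\max_ka_k=1$. Let $A$ have $i$th row $a^T$, and $k$th row $(1-a_k)e_k^T$ for $k\ne i$. Then $A\in\Pi$ is not a permutation matrix, and (3.2) equals $\psi(a)\le0$. This completes (ii).

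If $\psi(a)<0$, then for small $\epsilon>0$ the matrix $(1-\epsilon)A+\epsilon I\in\Pi$ is invertible and still has lower cost than $I$. Brightening proves (iii). ∎

The vectors $(a^l)^TH^*$ are the slack vectors of the facets of the convex hull of the pixels. Therefore (3.3) can be formed from $V^*$ alone, and it has polynomial size for fixed $K$. For $K=4$, as in [18], it has four independent equality constraints and at most $2N-4$ variables.

**COROLLARY 3.3.** *If every material has a pure pixel, then (3.4) holds for every $p\in(0,1)$. In contrast, for every $K$, $p$ and positive $q\ne1$, there is such a scene whose true pair does not minimize $\sum_k\|H_k\|_p^q$ over the feasible set of (3.1).*

*Proof.* With pure pixels we have $\mathcal C=R_+^K$, so (3.4) is vacuous.

For the second assertion, take $e_1,\dots,e_K$ as the first $K$ pixels and let $N\to\infty$. If $q<1$, let the other pixels equal $\mathbf 1/K$. The true value tends to $K^{1-q}>1$, whereas $A=e_1\mathbf 1^T$ gives the value $1$. If $q>1$, let the other pixels equal $e_1$. The true value tends to $1$, whereas $A=\mathbf 1\mathbf 1^T/K$ gives $K^{1-q}<1$. In either case fix a large $N$, perturb $A$ toward $I$, and brighten. ∎

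### 3.2. Scenes without pure pixels.

Following [7], call $H^*$ *subset-separable* if no abundance map has its support contained in that of another. We first show that this property cannot be dropped.

**PROPOSITION 3.4.** *If $H^*$ is not subset-separable, then $(W^*,H^*)$ does not solve (3.1) for any $p\in(0,1)$.*

*Proof.* Let the support of $H_k^*$ lie in that of $H_i^*$, where $i\ne k$. For small $\epsilon>0$, replace $H_i^*$, $H_k^*$ and $w_k^*$ by

$$H_i^*-\epsilon H_k^*,\qquad(1+\epsilon)H_k^*,\qquad(w_k^*+\epsilon w_i^*)/(1+\epsilon).$$

The new pair is feasible. The reverse Minkowski inequality shows that $R$ strictly decreases. ∎

Let $z$ denote a uniformly chosen column of $H^*$, so that $\mathbb P$ and $\mathbb E$ are fractions and averages over the pixels. Put $|a|_z=\max\{|a_k|:z_k>0\}$. For $\beta>0$ and $\delta\in(0,\frac12]$, consider the conditions

$$\mathbb P(z_i=0<z_k)\ge\beta\quad\text{for all }i\ne k,\tag{3.5}$$

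$$\mathbb P\big(|a^Tz|<\delta|a|_z\big)\le\beta/4\quad\text{for all }a\in R^K.\tag{3.6}$$

Condition (3.5) quantifies subset-separability. Condition (3.6) says that few pixels lie near a hyperplane unless their supports force them onto it.

**THEOREM 3.5.** *Suppose that (3.5) and (3.6) hold and that*

$$0<p\le\frac{\beta}{16\log(K/\delta)}.\tag{3.7}$$

*For $a\in R^K$, let $m_1(a)\ge m_2(a)$ be the two largest of the numbers $|a_k|y_k$. Then*

$$\rho(a)\ge\sum_k|a_k|y_k+m_1(a)^{1-p}m_2(a)^p.\tag{3.8}$$

*In particular, $H^*$ automatically has rank $K$, and (3.4) holds.*

*Proof.* Put $\ell=\log(K/\delta)>1$. The events in (3.5) for $(i,k)$ and $(k,i)$ are disjoint, so $\beta\le\frac12$ and $p\ell\le\beta/16\le\frac1{32}$.

First let $a=e_i+b$, where $b_i=0$ and $t:=\|b\|_\infty=|b_k|>0$. We claim that

$$\rho(a)^p\ge y_i^p+\tfrac\beta3\,t^p.\tag{3.9}$$

For each pixel write $u=|a^Tz|$ and $v=z_i$. Then $|u-v|\le t$, and hence $u^p-v^p\ge-t^p$. We use this bound on the pixels counted in (3.6). On all other pixels $u\ge\delta|a|_z$, and there are two cases.

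Case 1: $v=0$. Then $u^p-v^p\ge0$. If also $z_k>0$, then $u^p\ge\delta^pt^p\ge\frac{31}{32}t^p$. By (3.5) and (3.6), this applies to a fraction at least $3\beta/4$ of all pixels.

Case 2: $v>0$. Then $u\ge\delta$. If $v>u$, we use $v\le\min\{1,u+t\}$ to obtain

$$v^p-u^p\le p\log(v/u)\le p\min\{\ell,\ t/\delta\}.$$

For $t\ge\delta^2$ we have $t^p\ge e^{-2p\ell}\ge\frac12$, so the right side is at most $2p\ell t^p$. For $t<\delta^2$ it is at most $p\sqrt t\le pt^p$. Thus $u^p-v^p\ge-\beta t^p/8$ throughout Case 2.

Averaging gives

$$\mathbb E(u^p-v^p)\ge\Big(\frac{31}{32}\cdot\frac34-\frac14-\frac18\Big)\beta t^p\ge\frac\beta3t^p,$$

which is (3.9).

Inequality (3.8) is trivial if $a$ has at most one nonzero entry. Otherwise choose $i$ with $m_1=|a_i|y_i$, and put $\theta=m_2/m_1\in(0,1]$. Apply (3.9) to $a/a_i$. Since $\max_{k\ne i}|a_k|\ge m_2$, we get

$$\rho(a)\ge m_1(1+\beta\theta^p/3)^{1/p}.$$

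It remains to show that

$$(1+\beta\theta^p/3)^{1/p}\ge1+(K-1)\theta+\theta^p.\tag{3.10}$$

If $\theta\ge K^{-2}$, then $\theta^p\ge e^{-2p\ell}\ge\frac{15}{16}$. Since $\log(1+x)\ge6x/7$ on $[0,\frac16]$, the left side of (3.10) is at least $e^{\beta/(4p)}\ge K^4\ge K+1$.

If $\theta<K^{-2}$, then $(K-1)\theta\le\sqrt\theta\le\theta^p$. By Bernoulli's inequality the left side is at least $1+\beta\theta^p/(3p)\ge1+2\theta^p$. ∎

Next we consider random scenes. We say that a law on the simplex has *facewise densities* if its restriction to the relative interior of each face is absolutely continuous with respect to Lebesgue measure on that face. Atoms at the vertices are allowed, and the densities may vanish on large sets.

**COROLLARY 3.6.** *Let the columns of $H^*$ be drawn independently from a law $\nu$ with facewise densities, and suppose that $\nu(z_i=0<z_k)\ge2\beta>0$ for all $i\ne k$. There is $\delta\in(0,\frac12]$, depending only on $\nu$ and $\beta$, with the following property. If $\eta\in(0,1)$ and*

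$$N\ge\frac{32}\beta\Big(K\log(8eN)+\log\frac4\eta\Big),\tag{3.11}$$

*then (3.5) and (3.6) hold with probability at least $1-2\eta$. On this event, (3.4) holds for all $p$ satisfying (3.7).*

*Proof.* Let $B_a=\{z:|a^Tz|<\delta|a|_z\}$. We first show that $\sup_a\nu(B_a)\to0$ as $\delta\downarrow0$. Otherwise there are a support $T$, numbers $\delta_n\downarrow0$, and vectors $a^{(n)}\to a$ supported in $T$ with maximum norm one, such that

$$\nu\big(\operatorname{supp}z=T,\ |z^Ta^{(n)}|<\delta_n\big)$$

stays bounded away from zero. The reverse Fatou lemma then gives $\nu(\operatorname{supp}z=T,\ a^Tz=0)>0$, contrary to absolute continuity. Fix $\delta$ so that $\nu(B_a)\le\beta/16$ for all $a$.

For $n$ given points $z$, membership in $B_a$ is determined by the signs of the $2Kn$ linear forms $a\mapsto a^Tz\pm\delta a_k$. These forms have at most

$$\sum_{i\le K}2^i\binom{2Kn}i\le(4en)^K$$

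sign patterns. Hence the growth function of the class $\{B_a\}$ satisfies $S(n)\le(4en)^K$.

The relative Vapnik–Chervonenkis inequality [3, Theorem 5.1] states that, with probability at least $1-\eta$, every set $B$ of the class satisfies

$$\mathbb P(B)-\nu(B)\le2\sqrt{\mathbb P(B)\,\epsilon},\qquad\epsilon=\frac{\log S(2N)+\log(4/\eta)}N.$$

By (3.11), $\epsilon\le\beta/32$. Therefore $\mathbb P(B_a)\le2\nu(B_a)+4\epsilon\le\beta/4$, which is (3.6). By Chernoff's bound, (3.5) fails with probability at most $K^2e^{-\beta N/4}\le\eta$. ∎

**Remark 3.7.** For fixed $\eta$, (3.11) asks for $O((K/\beta)\log(K/\beta))$ pixels. Under (3.4) each $e_k$ generates an extreme ray, so each row of $H^*$ has at least $K-1$ zeros. The order $K/\beta$ is therefore necessary for (3.4) when some material is absent with probability $O(\beta)$.

For $K\ge3$, Corollary 3.6 allows a material whose abundance never exceeds an arbitrarily small $\gamma>0$. Klee [10] proved that if a simplex has locally minimal volume among those containing a convex body, then the centroids of its facets belong to the body. If $\gamma<1/(K-1)$, the true simplex violates this condition. Thus (3.1) recovers scenes whose true simplex is not even a local minimizer of the enclosing volume.

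The exponent in Corollary 3.6 has to depend on the law, as the following example shows.

**Example 1.** Let $K=3$, and let each pixel be a random permutation of $(0,1-t,t)$, with $t$ uniform on $[0.6-\epsilon,0.6]$. The matrix $A=(0.6\,\mathbf 1\mathbf 1^T-I)/0.8$ belongs to $\Pi$ and maps $(0,0.4,0.6)$ to $(0.75,0.25,0)$. Since $0.75^p+0.25^p<0.4^p+0.6^p$, for any fixed $p$ and small enough $\epsilon$ the criterion almost surely fails for all large $N$.

For symmetric sparse laws, however, every exponent works, including $p=\frac12$.

**THEOREM 3.8.** *Let $\nu$ be invariant under permutations of the coordinates, and concentrated on vectors with at most $s$ nonzero entries, where $s<K/2$. Draw the columns of $H^*$ independently from $\nu$. For each $p\in(0,1)$, almost surely $H^*$ has rank $K$ and satisfies (3.4) for all large $N$.*

*Proof.* First let $z$ be a uniformly random permutation of a fixed vector $\bar z$ in the simplex with at most $s$ nonzero entries. These permutations span $R^K$. Let $a\ne0$ be nonnegative on all of them. Then $\mathbf 1^Ta=K\,\mathbb Ea^Tz>0$, and we normalize so that $\mathbf 1^Ta=1$. We claim that

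$$\mathbb E(a^Tz)^p>\mathbb Ez_1^p\quad\text{unless }a\text{ is a unit vector}.\tag{3.12}$$

Let $\kappa_n$ be the sum of the $n$ largest entries of $\bar z$. By Rado's theorem [13], the convex hull of the permutations is described by $\mathbf 1^Tx=1$ and $\sum_{k\in T}x_k\le\kappa_{|T|}$ for all $T$. By Farkas' lemma, $a$ is a nonnegative combination of $\mathbf 1$ and the vectors

$$g_T=\kappa_{|T|}\mathbf 1-\sum_{k\in T}e_k.$$

For $|T|\ge s$, the vector $g_T$ is a sum of unit vectors. For $1\le|T|<s$ we have $\kappa_{|T|}\ge|T|/s$, and so $\mathbf 1^Tg_T\ge(K-s)\kappa_{|T|}$. The variable $X=g_T^Tz/\mathbf 1^Tg_T$ therefore lies in $[0,1/(K-s)]$ and has mean $1/K$. It follows that

$$\mathbb EX^p\ge\frac{(K-s)^{1-p}}K>\frac{s^{1-p}}K\ge\mathbb Ez_1^p.$$

Now $a$ is a convex combination of unit vectors and these normalized $g_T$. Strict concavity of $a\mapsto\mathbb E(a^Tz)^p$ proves (3.12).

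Use the subscripts $\nu$ and $N$ for population and sample quantities. Integrating (3.12) over $\bar z$ shows that $\psi_\nu>0$ on $\mathcal C_\nu$ away from the coordinate rays. Almost surely the sample eventually has rank $K$, and the cones $\mathcal C_N$ decrease to $\mathcal C_\nu$. By the strong law and equicontinuity, the sample means of $|a^Tz|^p$ and of $|a^Tz|^p1_{\{z_i=0\}}$ converge uniformly for bounded $a$. The frequencies of the events $\{0<z_i<\delta\}$ also converge for all rational $\delta$.

Suppose that (3.4) fails for infinitely many $N$. Normalize the violating vectors and pass to a subsequence. Their limit lies in $\mathcal C_\nu$ and has $\psi_\nu\le0$, so it lies on a coordinate ray. After rescaling, the vectors take the form

$$a^{(N)}=e_i+t_Nb^{(N)},\qquad b_i^{(N)}=0,\quad\|b^{(N)}\|_\infty=1,\quad b^{(N)}\to b,\quad 0<t_N\to0.$$

The difference $z_i^p-|z^Ta^{(N)}|^p$ is always at most $t_N^p$, and it is at most $t_N\delta^{p-1}$ when $z_i\ge\delta$. Consequently,

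$$\liminf_N\frac{\rho_N(a^{(N)})^p-\rho_N(e_i)^p}{t_N^p}\ge\int_{\{z_i=0\}}|b^Tz|^p\,d\nu-\nu(0<z_i<\delta).$$

Since $s<K-1$, the permutations of any $\bar z$ that vanish at $i$ span $\{x:x_i=0\}$. The integral is thus positive, and so is the right side for small $\delta$. Hence $\psi_N(a^{(N)})\ge ct_N^p-Kt_N>0$ for some $c>0$ and all large $N$ in the subsequence. This is a contradiction. ∎

The bound $s<K/2$ cannot be relaxed to $s\le K/2$. Let $K=2s\ge4$, and let each pixel mix $s$ uniformly chosen materials equally. Then $A=\mathbf 1\mathbf 1^T/s-I$ lies in $\Pi$, and the pair $(H^*,AH^*)$ has the same law as $(AH^*,H^*)$. So (3.4) has probability at most $\frac12$ for every $N$.

## 4. Stability and identification of the active set.

Now let $V=V^*+E$ with $\|E\|\le\sigma$. Let $\mathcal L$ be the set of feasible pairs whose objective value in (1.2) is at most that of $(W^*,H^*)$. This set is closed and nonempty, so (1.2) has a global minimizer whenever $\mathcal L$ is bounded.

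Put $r=\|WH-V^*\|$. Expanding the square gives

$$\tfrac12r^2+\tau\big(R(H)-R(H^*)\big)\le\sigma r\quad\text{on }\mathcal L.\tag{4.1}$$

By (2.2), this implies $r\le2\sigma+\sqrt{2\tau}$. In the proofs below, $c$ and $C$ are positive constants that may change from line to line.

**LEMMA 4.1.** *Let $\omega>0$ satisfy $\|a^TH^*\|_2\ge\omega\|a\|_\infty$ for all $a$. There are $r_0,C>0$, depending only on $K$, $\omega$ and $W^*$, such that every feasible pair with $r\le r_0$ admits a matrix $A$ with*

$$\|A\|_F\le C,\qquad\|H-AH^*\|\le Cr,\qquad\|A^T\mathbf 1-\mathbf 1\|_\infty\le Cr.$$

*If also $\|A-I\|_F\le r_0$, then*

$$\|W-W^*\|_F+\|H-H^*\|\le C(r+\|A-I\|_F).$$

*Proof.* Let $\hat W$ and $\hat W^*$ be $W$ and $W^*$ with a row of ones appended, and let $G$ be a left inverse of $\hat W^*$. The matrix $\tilde H=G\hat WH$ satisfies $\|\tilde H-H^*\|\le Cr$. For small $r$ this gives $\|a^T\tilde H\|_2\ge\frac\omega2\|a\|_\infty$.

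In particular $G\hat W$ is invertible, and its inverse $A$ satisfies $H=A\tilde H$. The entries of $H$ lie in $[0,1]$, so those of $A$ have modulus at most $2/\omega$. The second bound follows. The third follows from $(\mathbf 1^TA-\mathbf 1^T)H^*=\mathbf 1^T(AH^*-H)$.

Finally, $\|H-H^*\|\le C(r+\|A-I\|_F)$. For small $r_0$ we thus have $\|a^TH\|_2\ge\frac\omega2\|a\|_\infty$. Apply this to the rows of

$$(W-W^*)H=(WH-V^*)-W^*(H-H^*)$$

to obtain the bound on $W$. ∎

The next result needs no bound on the noise in individual pixels.

**THEOREM 4.2.** *Let the assumptions of Theorem 3.5 hold. There are $\sigma_0,C>0$, depending only on $K,\beta,\delta,p$ and $W^*$, with the following property. If $0<\sigma\le\sigma_0$ and $\tau=\sigma^{2-p}$, then (1.2) has a global minimizer, and after relabeling every global minimizer satisfies*

$$\|W-W^*\|_F+\|H-H^*\|\le C\sigma.$$

*Proof.* By (3.5) and (3.6), for every $a$ we have $|a^Tz|\ge\delta\|a\|_\infty$ on a fraction at least $3\beta/4$ of the pixels. So we may take $\omega=\delta\sqrt{3\beta/4}$, and $y_k\ge\delta(3\beta/4)^{1/p}$.

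Let $(W,H)\in\mathcal L$, and take $A$ from Lemma 4.1. Subadditivity of $t^p$ and the inequality $\|\cdot\|_p\le\|\cdot\|_2$ give $\|H_i\|_p^p\ge\rho(A_i)^p-Cr^p$. These quantities are bounded, so $\|H_i\|_p\ge\rho(A_i)-Cr^p$. Summing and using (3.8) and the column sums of $A$, we find

$$R(H)\ge R(H^*)+M-Cr^p,\qquad M:=\sum_im_1(A_i)^{1-p}m_2(A_i)^p.$$

Insert this in (4.1) and divide by $\sigma^2$:

$$\tfrac12(r/\sigma)^2+M/\sigma^p\le r/\sigma+C(r/\sigma)^p.$$

Hence $r\le C\sigma$ and $M\le C\sigma^p$.

Since $m_2(A_i)\le M$, all but one entry in each row of $A$ are $O(\sigma^p)$. Each column has an entry at least $1/(2K)$. For small $\sigma$ these $K$ entries lie in different rows, and we relabel so that they lie on the diagonal.

Then $m_1(A_i)\ge c$, and the bound on $M$ improves to $m_2(A_i)\le C\sigma$. Together with the column sums, this yields $\|A-I\|_F\le C\sigma$. Lemma 4.1 now gives the asserted estimate on all of $\mathcal L$, which is therefore bounded. ∎

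With a larger penalty parameter, the model determines exactly which materials are present in each pixel.

**THEOREM 4.3.** *Suppose that (3.4) holds. There are $c_0,C>0$, depending on $W^*$, $H^*$ and $p$, with the following property. If*

$$0<\tau\le c_0\quad\text{and}\quad\sigma^{2-p}\le c_0\tau,$$

*then (1.2) has a global minimizer. After relabeling, every global minimizer satisfies*

$$H_{ij}=0\iff H_{ij}^*=0,\qquad\|W-W^*\|_F+\|H-H^*\|\le C(\sigma+\tau).$$

*Proof.* As $c_0\downarrow0$, we have $r\to0$ uniformly on $\mathcal L$, and (4.1) gives $R(H)-R(H^*)\le\sigma^2/(2\tau)\to0$. Every accumulation point $\bar A$ of the matrices from Lemma 4.1 therefore lies in $\Pi$ and satisfies $R(\bar AH^*)\le R(H^*)$. By Theorem 3.2 it is a permutation matrix.

For small $c_0$ and after relabeling, $A$ is thus as close to $I$, and $(W,H)$ as close to $(W^*,H^*)$, as we wish. In particular $\mathcal L$ is bounded, and $H_{ij}\ge c$ wherever $H_{ij}^*>0$.

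Let $u=\max\{H_{ij}:H_{ij}^*=0\}$. Since $e_i$ generates an extreme ray of $\mathcal C$, the columns $h_j^*$ with $H_{ij}^*=0$ span $\{x:x_i=0\}$. For these columns $|A_ih_j^*|\le C(r+u)$. Hence the off-diagonal entries of $A$ are $O(r+u)$, and the column sums give $\|A-I\|_F\le C(r+u)$. By Lemma 4.1,

$$\|W-W^*\|_F+\|H-H^*\|\le C(r+u).\tag{4.2}$$

The function $t^p$ is Lipschitz near the positive entries of $H^*$, and $t^{1/p}$ is convex with positive derivative at each $y_i^p$. Since $u$ is small, (4.2) yields

$$R(H)-R(H^*)\ge2cu^p-C(r+u)\ge cu^p-Cr.$$

Substituting this in (4.1), we obtain

$$r\le C(\sigma+\tau),\qquad\tau u^p\le C(\sigma+\tau)^2.\tag{4.3}$$

Now let $(W,H)$ be a global minimizer, and suppose that $H_{ij}=u>0$ while $H_{ij}^*=0$. Choose $k$ with $H_{kj}^*>0$. Mass can be moved in either direction between $H_{ij}$ and $H_{kj}$, so the corresponding partial derivatives of the objective are equal.

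Those of the fitting term are $O(\sigma+r)$. Moreover,

$$\frac{\partial R}{\partial H_{ij}}=\frac1N\Big(\frac{\|H_i\|_p}{u}\Big)^{1-p},$$

while $\partial R/\partial H_{kj}$ is bounded. Hence $\tau u^{p-1}\le C(\sigma+\tau)$.

Raise this inequality to the power $p$, raise the second inequality in (4.3) to the power $1-p$, and multiply. The result is

$$\tau\le C(\sigma+\tau)^{2-p}\le C(c_0+c_0^{1-p})\tau,$$

which is impossible for small $c_0$. Therefore $u=0$, and (4.2) and (4.3) give the error bound. ∎

## 5. Concluding remarks.

The sum-to-one constraints do not make (1.1) well posed, and pixel-dependent exponents do not repair it. Removing the $p$th power gives a model that recovers every nondegenerate scene with a pure pixel for each material. For small $p$, it also recovers subset-separable scenes that satisfy the general position condition (3.6).

The constraints are unchanged, and replacing $|t|$ in $R$ by the function $s_\mu(t)$ of [18] gives smooth approximations that converge uniformly on $\Delta$. The smoothing active set method can therefore be applied to the $H$-subproblems of (1.2).

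Our results concern global minimizers. They do not show that a local method finds one in the presence of noise, or that collapse caused the particular errors reported in [18]. We have not tested (1.2) on real images.
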